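\documentclass[runningheads,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\uh}{{\upharpoonright}}
\DeclareMathOperator{\LSp}{LSp}
\DeclareMathOperator{\Maj}{Maj}

\begin{document}
\title{The degree spectra of learners for finite families of algebraic structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Degree Spectra of Learners for Finite Families}
\institute{}
\maketitle

\begin{abstract}
Bazhenov and San Mauro proved that every learnable finite family of computable structures has a $\mathbf{0}'$-computable learner, and that it may have no computable one. We determine exactly which sets of Turing degrees arise as the degrees able to learn such a family. They are the sets of degrees which compute a majorant of a given finite-valued limitwise monotonic function, and each of them is realized by a pair of graphs. In particular, the bound $\mathbf{0}'$ is attained, which answers a question of Bazhenov and San Mauro. We also show that a least degree of a learner need not exist, that it can be any c.e.\ degree, and that it can lie outside any given level of the Ershov hierarchy. Finally, a $\Delta^0_2$ oracle is useless for learning finite families if and only if it is computable from a $1$-generic set.
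\end{abstract}

\section{Introduction}

In learning in the limit, which goes back to Gold~\cite{Gold}, an agent receives an infinite stream of data and must settle, after finitely many revisions, on a correct description of their source. The classical objects of study are computable functions and formal languages. Versions for first-order structures were proposed by Glymour~\cite{Gly} and by Martin and Osherson~\cite{MO}. We work in the paradigm of~\cite{FKS,BFS}, in which a learner is shown an arbitrary copy of a countable structure, one element at a time, and has to converge to its isomorphism type. Bazhenov, Fokina, and San Mauro~\cite{BFS} proved that this is possible exactly when the candidate structures can be told apart by infinitary $\Sigma_2$ sentences.

The computational cost of learning a \emph{finite} family of computable structures was studied by Bazhenov and San Mauro~\cite{BS}. They obtained two bounds: the oracle $\mathbf{0}'$ suffices for every learnable finite family, and some learnable pair has no computable learner. They asked whether a degree strictly below $\mathbf{0}'$ always suffices, and they proposed to describe the oracles which give no help to a learner. The paradigm has since been developed in several directions (see, e.g.,~\cite{BCS,BCJSS,CR}), but as far as we know these two bounds have not been improved.

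In this paper, we replace the bounds by a complete classification. Call the set of degrees which compute a learner for a family its \emph{learning spectrum}. Our main result, Theorem~\ref{thm:main}, says that a set of degrees is the spectrum of a learnable finite family if and only if it consists of the degrees able to majorize a single finite-valued limitwise monotonic function. Equivalently, it consists of the degrees relative to which a single coinfinite c.e.\ set is not hypersimple. Both bounds of~\cite{BS} follow, as does a negative answer to the question. We then use the classification to study least degrees of learners (Theorem~\ref{thm:least}) and oracles which do not help with finite families (Theorem~\ref{thm:low}).

Apart from~\cite{BS}, the closest earlier work is that of Kalimullin~\cite{Kal1,Kal2} on a different problem: the degrees in which a rigid structure is relatively computably categorical. He described these degrees by selector functions, realized c.e.\ cones, unions of c.e.\ cones, and non-c.e.\ cones, and showed that $1$-generic oracles compute no nontrivial selector functions. Several of our applications have counterparts among those results. The idea of hiding a c.e.\ set among uniformly c.e.\ supersets, which we use to realize spectra, comes from Alaev~\cite{Alaev} and~\cite{BS}.

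\section{Preliminaries}

For computability theory we follow~\cite{Soare}. We write $\sigma\preceq\tau$ if the string $\sigma$ is an initial segment of $\tau$, and $f\uh n$ for the string of the first $n$ values of $f$. A computation $\Phi_e^\sigma(x)$ with a finite oracle $\sigma$ is allowed at most $|\sigma|$ steps.

\subsubsection*{Structures and formulas.}
Structures are countably infinite and have a finite relational signature. If $\A$ has domain $\omega$, then $\A\uh_k$ is its substructure on $\{0,\dots,k\}$. \emph{Existential} formulas are always finitary. A $\Sigma^c_2(X)$ sentence is an $X$-c.e.\ disjunction of sentences $\exists\bar x\,\xi(\bar x)$, where each $\xi$ is an $X$-c.e.\ conjunction of finitary universal formulas; see~\cite{AK}.

\subsubsection*{Limitwise monotonic functions.}
A function $m\colon\omega\to\omega\cup\{\infty\}$ is \emph{limitwise monotonic} if the relation $k<m(n)$ is c.e. Equivalently, $m(n)=\sup_s m_s(n)$ for a computable approximation which is nondecreasing in $s$. A sequence $(m_e)_{e\in\omega}$ is \emph{uniformly} limitwise monotonic if $k<m_e(n)$ is a c.e.\ relation of $k,e,n$. A \emph{majorant} of $m$ is a function $f\colon\omega\to\omega$ with $f(n)\geq m(n)$ for all $n$. We put
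\[
\Maj(m):=\{\mathbf{d}:\mathbf{d}\text{ computes a majorant of }m\}.
\]
If $m$ takes the value $\infty$, then $\Maj(m)$ is empty. Otherwise $m$ is \emph{finite-valued}; in this case $m\leq_T\emptyset'$, and so $\mathbf{0}'\in\Maj(m)$. Replacing $m(n)$ by $\max_{i\leq n}m(i)$ does not change $\Maj(m)$, so we may always take $m$ to be nondecreasing.

For a coinfinite c.e.\ set $H$, let $p_H(0)<p_H(1)<\cdots$ list the complement of $H$. The function $p_H$ is limitwise monotonic. We say that $H$ is \emph{hypersimple relative to} $\mathbf{d}$ if $\mathbf{d}\notin\Maj(p_H)$. For $\mathbf{d}=\mathbf{0}$ this is ordinary hypersimplicity.

\subsection{The framework}

Let $\K=\{\A_0,\dots,\A_N\}$ be a family of pairwise nonisomorphic computable structures in a common signature. A \emph{learner} $M$ maps finite structures to conjectures in $\{0,\dots,N,?\}$. It \emph{learns} $\K$ if $\lim_k M(\mathcal{S}\uh_k)=i$ for every $i\leq N$ and every copy $\mathcal{S}$ of $\A_i$ with domain $\omega$. The \emph{learning spectrum} of $\K$ is
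\[
\LSp(\K):=\{\mathbf{d}:\text{some $\mathbf{d}$-computable learner learns }\K\}.
\]
The family is \emph{learnable} if its spectrum is nonempty. We use the following result of~\cite{BFS}, in the form given in~\cite[Theorem~2.1]{BS}.

\begin{theorem}[Bazhenov, Fokina, San Mauro]\label{thm:BFS}
The family $\K$ has an $X$-computable learner if and only if there are $\Sigma^c_2(X)$ sentences $\psi_0,\dots,\psi_N$ such that $\A_j\models\psi_i$ holds exactly when $i=j$.
\end{theorem}

Let $\bar a$ be a nonempty tuple from $\A_i$. A set $\Gamma$ of existential formulas in $|\bar a|$ free variables \emph{separates} $(\A_i,\bar a)$ if
\begin{itemize}
\item every formula of $\Gamma$ is false of $\bar a$ in $\A_i$;
\item for each $j\neq i$, every tuple of length $|\bar a|$ in $\A_j$ satisfies some formula of $\Gamma$.
\end{itemize}

\begin{lemma}\label{lem:sep}
The family $\K$ has an $X$-computable learner if and only if, for every $i\leq N$, there is a tuple $\bar a$ such that some $X$-c.e.\ set separates $(\A_i,\bar a)$.
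\end{lemma}
\begin{proof}
We apply Theorem~\ref{thm:BFS}. If $\Gamma$ separates $(\A_i,\bar a)$, let $\psi_i$ be $\exists\bar x\bigwedge_{\gamma\in\Gamma}\neg\gamma(\bar x)$. Conversely, given $\psi_i$, choose a disjunct $\exists\bar x\,\xi(\bar x)$ and a tuple $\bar a$ with $\A_i\models\xi(\bar a)$, adding a dummy variable if $\bar x$ is empty. The negations of the conjuncts of $\xi$ separate $(\A_i,\bar a)$.
\qed
\end{proof}

\section{A classification of the learners' complexity}

Lemma~\ref{lem:sep} asks an oracle to solve one of infinitely many enumeration problems for each structure. The next theorem shows that all of this amounts to one requirement on rate of growth, and that every requirement of this kind occurs.

\begin{theorem}\label{thm:main}
For a set $S$ of Turing degrees, the following are equivalent.
\begin{enumerate}
\item[(a)] $S=\LSp(\K)$ for a learnable finite family $\K$ of computable structures.
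\item[(b)] $S=\LSp(\K)$ for a learnable pair $\K$ of computable undirected graphs.
\item[(c)] $S=\Maj(m)$ for a finite-valued limitwise monotonic function $m$.
\item[(d)] There is a coinfinite c.e.\ set $H$ such that
\[
S=\{\mathbf{d}:H\text{ is not hypersimple relative to }\mathbf{d}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (b)$\Rightarrow$(a) and (d)$\Rightarrow$(c) are immediate. After a preliminary lemma, we prove (a)$\Rightarrow$(c), (c)$\Rightarrow$(b), and (c)$\Rightarrow$(d).

\subsection*{Merging countably many functions}

The first step is to show that the sets in (c) are closed under effective unions. We take a minimum of the given functions, but admit the $e$-th one only after $\emptyset'\uh e$ has settled. An oracle which profits from unboundedly many of the functions will then compute $\emptyset'$.

\begin{lemma}\label{lem:union}
Let $(m_e)_{e\in\omega}$ be uniformly limitwise monotonic, and suppose that some $m_e$ is finite-valued. Then there is a finite-valued limitwise monotonic function $m$ with $\Maj(m)=\bigcup_e\Maj(m_e)$.
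\end{lemma}
\begin{proof}
We may assume that every $m_e$ is nondecreasing. Let $c(e)$ be the least $s$ with $\emptyset'_s\uh e=\emptyset'\uh e$. The function $c$ is nondecreasing and limitwise monotonic. Fix $e^*$ such that $m_{e^*}$ is finite-valued, let $s^*=c(e^*)$, and define
\begin{equation}\label{eq:min}
m(n):=\min\{m_e(n): e\leq n+e^*\text{ and }c(e)\leq n+s^*\}.
\end{equation}
The index $e^*$ always takes part in the minimum, so $m$ is finite-valued. It is limitwise monotonic, because
\[
k<m(n)\ \Leftrightarrow\ (\forall e\leq n+e^*)\,[\,n+s^*<c(e)\ \text{ or }\ k<m_e(n)\,].
\]
Each $e$ takes part in the minimum for almost all $n$. Hence a majorant of $m_e$ becomes a majorant of $m$ after finitely many changes, and $\Maj(m_e)\subseteq\Maj(m)$.

For the other inclusion, let $g$ be a majorant of $m$, and suppose that $\deg(g)$ lies in no $\Maj(m_e)$. The sets
\[
Z_k:=\{n: g(n)<m_e(n)\text{ for all }e<k\}
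\]
are uniformly c.e.\ in $g$. We claim that they are all infinite. Clearly $Z_0=\omega$. Suppose that $Z_k$ is infinite, while all elements of $Z_{k+1}$ are below some $n_0$. Given $x$, use $g$ to find $n\in Z_k$ with $n\geq\max(x,n_0)$. Since $n\notin Z_{k+1}$, we have $g(n)\geq m_k(n)\geq m_k(x)$. Thus $g$ computes a majorant of $m_k$, contrary to our assumption. This proves the claim.

Now, given $k$, use $g$ to find some $n\in Z_k$. Let $e$ attain the minimum in~\eqref{eq:min}. Then $m_e(n)=m(n)\leq g(n)$, so $e\geq k$, and therefore
\[
c(k)\leq c(e)\leq n+s^*.
\]
Hence $g$ computes $\emptyset'$. But then $\deg(g)\in\Maj(m_{e^*})$, a contradiction.
\qed
\end{proof}

\subsection*{From a family to a function}

We prove (a)$\Rightarrow$(c). Let $\K=\{\A_0,\dots,\A_N\}$ be learnable. If $N=0$, take $m=0$. So assume that $N>0$.

Fix $i\leq N$ and a nonempty tuple $\bar a$ from $\A_i$. Effectively list the existential formulas in $|\bar a|$ variables as $(\theta_t)_{t\in\omega}$. Also list, as $(j_n,\bar b_n)_{n\in\omega}$, all pairs in which $j_n\neq i$ and $\bar b_n$ is a tuple of length $|\bar a|$ from $\A_{j_n}$. Consider the finite sets
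\[
F(n,k):=\{\theta_t: t\leq k,\ \bar b_n\text{ lies in }\A_{j_n}\uh_k,\text{ and }\A_{j_n}\uh_k\models\theta_t(\bar b_n)\}.
\]
They can be computed from $n$ and $k$, and they increase with $k$. Their union over $k$ is the set of existential formulas true of $\bar b_n$ in $\A_{j_n}$.

Let $m_{i,\bar a}(n)$ be the least $k$ such that some formula of $F(n,k)$ is false of $\bar a$ in $\A_i$, and let it be $\infty$ if there is no such $k$. Then $k<m_{i,\bar a}(n)$ if and only if all formulas of $F(n,k)$ are true of $\bar a$ in $\A_i$. This is a c.e.\ condition, uniformly in $\bar a$. So the functions $m_{i,\bar a}$ are uniformly limitwise monotonic.

We claim that some $X$-c.e.\ set separates $(\A_i,\bar a)$ if and only if $X$ computes a majorant of $m_{i,\bar a}$. Suppose that $\Gamma$ is such a set. Given $n$, search for $k$ such that $F(n,k)$ meets $\Gamma$. The search succeeds, and any such $k$ satisfies $k\geq m_{i,\bar a}(n)$. Conversely, let $f\leq_T X$ be a majorant, and let $\gamma_n$ be the conjunction of $F(n,f(n))$, written as an existential formula. Then $\gamma_n$ is true of $\bar b_n$ in $\A_{j_n}$ and false of $\bar a$ in $\A_i$. So $\{\gamma_n:n\in\omega\}$ separates $(\A_i,\bar a)$.

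By the claim and Lemma~\ref{lem:sep},
\[
\LSp(\K)=\bigcap_{i\leq N}\ \bigcup_{\bar a}\Maj(m_{i,\bar a}).
\]
Since $\K$ is learnable, for each $i$ some $m_{i,\bar a}$ is finite-valued. By Lemma~\ref{lem:union}, the $i$-th union equals $\Maj(m^i)$ for a finite-valued limitwise monotonic function $m^i$. Then $m:=\max_{i\leq N}m^i$ satisfies (c).

\subsection*{Construction of the graphs}

We turn to (c)$\Rightarrow$(b). Let $m$ be finite-valued and limitwise monotonic. Define the uniformly c.e.\ sets
\[
W:=\{\langle n,k\rangle:n\in\omega,\ k<m(n)\},\qquad V_n:=W\cup\{\langle n,k\rangle:k\in\omega\}.
\]

We use the standard coding of a set $Z\subseteq\omega$ by a \emph{daisy} $\D[Z]$. This graph consists of two triangles and, for each $z\in Z$, a cycle of length $z+4$, called the \emph{$z$-th petal}. All these cycles pass through one vertex, the \emph{center}, and are otherwise disjoint. The center is the only vertex with at least three neighbors, and the daisy has no cycles other than those listed.

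Let $\C$ be the disjoint union of infinitely many copies of $\D[V_n]$ for each $n$. Put
\[
\A:=\C\sqcup\D[W],\qquad \B:=\C\sqcup\{u\},\qquad \A^n:=\C\sqcup\D[V_n],
\]
where $u$ is an isolated vertex. In $\A$ and $\A^n$, the daisy outside $\C$ is called \emph{special}. We regard $\A$ as an induced subgraph of $\A^n$. Note that $\A^n\cong\C$.

Replacing every daisy by $\D[\omega]$ and adding $u$ gives a computable graph, in which we can compute to which daisy and petal a vertex belongs. The graphs $\A$, $\B$, and $\A^n$ are induced subgraphs of it on uniformly c.e.\ sets. In particular, they have computable copies with domain $\omega$. Let $\K=\{\A,\B\}$.

\subsection*{Verification}

Let $f\leq_T X$ be a majorant of $m$. Let $\zeta(x)$ and $\pi_z(x)$ be existential formulas saying, respectively, that $x$ has at least three neighbors and that $x$ lies on a cycle of length $z+4$. Writing $E$ for the edge relation, consider
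\[
\psi_{\A}:=\exists x\Big(\zeta(x)\ \&\ \bigwedge_{n\in\omega}\neg\pi_{\langle n,f(n)\rangle}(x)\Big),
\qquad
\psi_{\B}:=\exists x\forall y\,\neg E(x,y).
\]
After moving the quantifiers of $\zeta$ to the front, both are $\Sigma^c_2(X)$ sentences. No $\langle n,f(n)\rangle$ belongs to $W$, so the center of the special daisy witnesses $\psi_{\A}$ in $\A$. A vertex of $\B$ which satisfies $\zeta$ is the center of some $\D[V_n]$, and $\langle n,f(n)\rangle\in V_n$. So $\psi_{\A}$ fails in $\B$. Clearly $\psi_{\B}$ holds in $\B$ and fails in $\A$. By Theorem~\ref{thm:BFS}, $\Maj(m)\subseteq\LSp(\K)$. In particular, $\K$ is learnable.

Conversely, suppose that $\K$ has an $X$-computable learner. By Lemma~\ref{lem:sep}, some $X$-c.e.\ set $\Gamma$ separates $(\A,\bar a)$ for some $\bar a$. Fix $n$. Since $\A^n\sqcup\{u\}\cong\B$, some $\gamma\in\Gamma$ is true of $\bar a$ in $\A^n\sqcup\{u\}$. Choose witnesses for its existential quantifiers. If $u$ is among them, replace it by a vertex from a daisy of $\C$ which contains no witness and no entry of $\bar a$. This preserves all atomic facts, so $\A^n\models\gamma(\bar a)$.

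Therefore, given $n$, the oracle $X$ can find a formula $\gamma\in\Gamma$ together with a tuple $\bar w$ which witnesses $\A^n\models\gamma(\bar a)$. Let $f(n)$ be the largest $k$ such that $\bar w$ contains a noncentral vertex of the $\langle n,k\rangle$-th petal of the special daisy, and let $f(n)=0$ if there is no such $k$. If $f(n)<m(n)$, then $\bar w$ lies in $\A$, and so $\A\models\gamma(\bar a)$. This contradicts the choice of $\Gamma$. Hence $f$ is an $X$-computable majorant of $m$, and $\LSp(\K)=\Maj(m)$.

\subsection*{From a function to a c.e.\ set}

It remains to prove (c)$\Rightarrow$(d). Assume that $m$ is nondecreasing, and fix its approximation $m_s$. We enumerate $H$, starting from $H_0=\emptyset$. Let $a_{0,s}<a_{1,s}<\cdots$ list the complement of $H_s$. At stage $s+1$, look for the least $i\leq s$ with $a_{i+2,s}<m_s(a_{i,s})$. If there is one, enumerate $a_{i+1,s}$ into $H$.

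For all $i$ and $s$ we have
\begin{equation}\label{eq:gaps}
a_{0,s}=0\quad\text{and}\quad a_{i+1,s}\leq\max\{a_{i,s}+1,\ m(a_{i,s})\}.
\end{equation}
Indeed, this holds at stage $0$, and an enumeration creates just one new pair $a<b$ of consecutive nonmembers, for which $b<m(a)$. By~\eqref{eq:gaps} and induction on $i$, the nondecreasing sequence $(a_{i,s})_{s\in\omega}$ is bounded. So $H$ is coinfinite and $p_H(i)=\lim_s a_{i,s}$.

Let $f$ be a nondecreasing majorant of $m$. Put $h(0)=0$ and $h(i+1)=\max\{h(i)+1,f(h(i))\}$. By~\eqref{eq:gaps}, $h$ is a majorant of $p_H$. Thus $\Maj(m)\subseteq\Maj(p_H)$.

On the other hand, $p_H(i+2)\geq m(p_H(i))$ for every $i$. Otherwise, at every sufficiently late stage one of $a_{1,s},\dots,a_{i+1,s}$ would be enumerated, which is impossible. Hence $p_H(i+2)\geq m(i)$, and $\Maj(p_H)\subseteq\Maj(m)$. This completes the proof of Theorem~\ref{thm:main}.
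\qed
\end{proof}

The upper bound of~\cite{BS} is the fact that every set in (c) contains $\mathbf{0}'$. The following corollary strengthens the lower bound.

\begin{corollary}\label{cor:cones}
For every uniformly c.e.\ sequence $(C_e)_{e\in\omega}$, there is a pair $\K$ of computable graphs with
\[
\LSp(\K)=\{\mathbf{d}:\mathbf{d}\geq\deg(C_e)\text{ for some }e\}.
\]
In particular, the cone above any c.e.\ degree is a learning spectrum. A degree $\mathbf{d}$ learns all learnable finite families of computable structures if and only if $\mathbf{d}\geq\mathbf{0}'$.
\end{corollary}
\begin{proof}
Let $m_e(n)$ be the stage at which $n$ enters $C_e$, and $0$ if $n\notin C_e$. These functions are uniformly limitwise monotonic. Since $m_e\leq_T C_e$ and every majorant of $m_e$ computes $C_e$, the set $\Maj(m_e)$ is the cone above $\deg(C_e)$. Apply Lemma~\ref{lem:union} and Theorem~\ref{thm:main}. For the last assertion, take $C_e=\emptyset'$ for all $e$.
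\qed
\end{proof}

This answers Question~3.1 of~\cite{BS} in the negative. It also shows that a family need not have a simplest learner. By the Friedberg--Muchnik method, there is a uniformly c.e.\ sequence $(I_e)_{e\in\omega}$ with $I_e\not\leq_T\bigoplus_{i\neq e}I_i$ for all $e$. Taking $C_e=I_e$ gives a spectrum with infinitely many minimal elements. Taking $C_e=\bigoplus_{i\geq e}I_i$ gives a spectrum with none.

\section{Learners of least complexity}

Call $\mathbf{d}$ a \emph{degree of learning} if it is the least element of $\LSp(\K)$ for a finite family $\K$ of computable structures. We have seen that all c.e.\ degrees are degrees of learning, and that all degrees of learning lie below $\mathbf{0}'$. Since a finite-valued limitwise monotonic function has c.e.\ degree, Theorem~\ref{thm:main} might suggest that only c.e.\ degrees occur. In fact, no effective list of $\Delta^0_2$ sets covers the degrees of learning.

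\begin{theorem}\label{thm:least}
Let $(U_i)_{i\in\omega}$ be a uniformly $\Delta^0_2$ sequence of sets. There is a pair of computable graphs whose learning spectrum has a least element, and this element differs from $\deg(U_i)$ for every $i$.
\end{theorem}

\begin{proof}
We first give a sufficient condition for being a degree of learning, and then meet it by a finite injury construction.

\subsection*{Preliminaries of the construction}

Let $f\in\omega^\omega$. A string $\rho$ \emph{leaves $f$ at $\ell$} if $\ell<|\rho|$ is least with $\rho(\ell)\neq f(\ell)$. A tree $T\subseteq\omega^{<\omega}$ is a \emph{comb with spine $f$} if $f$ is a path through $T$ and, for each $\ell$, the nodes of $T$ which leave $f$ at $\ell$ form a finite (possibly empty) chain. The \emph{meet} of two strings is their longest common initial segment.

We use the cone avoidance theorem of Jockusch and Soare~\cite{JS} in relativized form: if $f\not\leq_T g$, then every nonempty $g$-computably bounded $\Pi^0_1(g)$ class has a member which does not compute $f$.

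\begin{lemma}\label{lem:comb}
If $f$ is the spine of a co-c.e.\ comb $T$, then the cone above $\deg(f)$ is the learning spectrum of a pair of computable graphs.
\end{lemma}
\begin{proof}
We first show that $f$ is computable from any sequence $(\rho_n)_{n\in\omega}$ of nodes of $T$ with $|\rho_n|=n$. This is clear if almost all $\rho_n$ are initial segments of $f$. Otherwise, since only finitely many nodes leave $f$ at each place, the $\rho_n$ leave $f$ at infinitely many different places. Two nodes which leave $f$ at $\ell$ and at $\ell'>\ell$ are incomparable and have meet $f\uh\ell$. Moreover, the meet of \emph{any} two incomparable nodes of $T$ is an initial segment of $f$, as otherwise they would leave $f$ at the same place. So we compute $f$ by listing the meets of incomparable pairs $\rho_n,\rho_{n'}$.

Identify strings with their numerical codes, and let $m(n)$ be the least code of a node of $T$ of length $n$. Since $T$ is co-c.e., $m$ is limitwise monotonic. The function $n\mapsto f\uh n$ is a majorant of $m$. Let $g$ be any majorant. The sequences $(\rho_n)_{n\in\omega}$ as above which satisfy $\rho_n\leq g(n)$ for all $n$ form a nonempty $g$-computably bounded $\Pi^0_1(g)$ class. All its members compute $f$, so $f\leq_T g$ by cone avoidance. Hence $\Maj(m)$ is the cone above $\deg(f)$, and Theorem~\ref{thm:main} applies.
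\qed
\end{proof}

\subsection*{Construction}

Fix a uniformly computable approximation $U_i(y)=\lim_sU_{i,s}(y)$. We build a co-c.e.\ comb whose spine $f$ satisfies, for each $e=\langle i,j,k\rangle$, the requirement
\[
R_e:\qquad \Phi_j^f\neq U_i\quad\text{or}\quad\Phi_k^{U_i}\neq f.
\]

At stage $s$ we have a \emph{current string} $\delta_s$, with $\delta_0$ empty. The requirements in a finite initial segment of the priority list have \emph{bases} $\beta_0\prec\beta_1\prec\cdots$, all of them proper initial segments of $\delta_s$. A requirement $R_e$ with a base may also have a \emph{spare string} $\eta_e$, which is incomparable with $\delta_s$ and whose meet with $\delta_s$ is $\beta_e$. If it has a spare string, it may also have a \emph{witness} $y_e\in\omega$.

At stage $s+1$, a requirement $R_e$ with a base \emph{requires attention} in the following three cases. Each is listed with its action, and $e=\langle i,j,k\rangle$.
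\begin{enumerate}
\item[(A)] $R_e$ has no spare string, and there is a binary string $\rho$ of length at most $s$ such that $\Phi_j^{\delta_s}(y)=\rho(y)$ for all $y<|\rho|$ and $\Phi_k^\rho(|\beta_e|)=\delta_s(|\beta_e|)$.

\emph{Action:} put $\eta_e:=\delta_s$ and $\delta_{s+1}:=\beta_e{}^\frown s$.

\item[(B)] $R_e$ has a spare string but no witness, and $\Phi_j^{\delta_s}(y){\downarrow}\neq\Phi_j^{\eta_e}(y){\downarrow}$ for some $y\leq s$.

\emph{Action:} let $y_e$ be the least such $y$, and put $\delta_{s+1}:=\delta_s{}^\frown s$.

\item[(C)] $R_e$ has a witness, and $\Phi_j^{\delta_s}(y_e)=U_{i,s}(y_e)$.

\emph{Action:} put $\delta_{s+1}:=\eta_e{}^\frown s$, and then redefine $\eta_e:=\delta_s$.
\end{enumerate}
If some requirement requires attention, the one with least index acts, and all parameters of the requirements with larger index are cancelled. Otherwise, the first requirement without a base receives the base $\delta_s$, and we put $\delta_{s+1}:=\delta_s{}^\frown s$.

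An action of $R_e$ keeps $\beta_e$ as a proper initial segment of the current string. It follows that the stated properties of bases and spare strings are maintained.

Let $T_s$ consist of all initial segments of $\delta_s$ and of the spare strings present at the end of stage $s$. Let $T$ be the tree of strings which belong to $T_s$ for almost all $s$.

\subsection*{Verification}

\emph{The tree $T$ is co-c.e.} We have $T_{s+1}\subseteq T_s\cup\{\delta_{s+1}\}$, and $\delta_{s+1}$ ends in $s$. So a string ending in $s$ can enter only at stage $s+1$. It belongs to $T$ if and only if it belongs to $T_t$ for all $t>s$.

\smallskip
\emph{Each requirement gets a permanent base and acts finitely often.} Suppose that the requirements before $R_e$ have permanent bases and have stopped acting. If $R_e$ has no base, then neither does any later requirement, so $R_e$ receives one at the next stage. Its parameters are never cancelled afterwards. From then on it acts at most once under (A) and at most once under (B).

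If $R_e$ acts at such a stage $s+1$, then the current string extends $\delta_{s+1}$ until $R_e$ acts again. This is because all bases assigned in the meantime extend $\delta_{s+1}$. Consequently, after (B), the values of $\Phi_j(y_e)$ with the current string and with the spare string as oracles are always defined and distinct. They change only under (C), which exchanges them. Once $U_{i,s}(y_e)$ has settled, (C) can therefore apply at most once more.

From now on, $\beta_e$, $\eta_e$, and $y_e$ denote final values. Let $f=\bigcup_e\beta_e$. Then $f\in\omega^\omega$, the strings $\delta_s$ converge to $f$, and $f$ is a path through $T$.

\smallskip
\emph{The tree $T$ is a comb with spine $f$.} Suppose that $\rho\in T$ leaves $f$ at $\ell$. Choose $e$ with $|\beta_e|\geq|\rho|$. At late stages, the current string and the spare strings of all $R_{e'}$ with $e'\geq e$ extend $\beta_e$, so they do not extend $\rho$. Hence $\rho\preceq\eta_{e'}$ for some $e'<e$. Since $\eta_{e'}$ leaves $f$ at $|\beta_{e'}|$, we have $\ell=|\beta_{e'}|$, and this determines $e'$. Thus all nodes which leave $f$ at $\ell$ are initial segments of one string.

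\smallskip
\emph{Each requirement is satisfied.} Suppose that $\Phi_j^f=U_i$ and $\Phi_k^{U_i}=f$, and let $e=\langle i,j,k\rangle$. If $R_e$ has no final spare string, then (A) applies at all late stages. If it has a final witness, then (C) applies at all late stages. In the remaining case, $\eta_e$ is the string saved under (A). The string $\rho$ found at that time satisfies
\[
\Phi_k^\rho(|\beta_e|)=\eta_e(|\beta_e|)\neq f(|\beta_e|),
\]
so $\rho$ is not an initial segment of $U_i$. Thus $\Phi_j^{\eta_e}(y)=\rho(y)\neq\Phi_j^f(y)$ for some $y<|\rho|$, and (B) applies at all late stages. In each case $R_e$ acts infinitely often, a contradiction.

So $f\not\equiv_T U_i$ for all $i$, and Lemma~\ref{lem:comb} completes the proof of Theorem~\ref{thm:least}.
\qed
\end{proof}

For each notation $a$ of a computable ordinal, the sets in the level $\Sigma^{-1}_a$ of the Ershov hierarchy can be listed as a uniformly $\Delta^0_2$ sequence. Hence some degree of learning contains no $\Sigma^{-1}_a$ set. For example, there is a degree of learning which is not $\omega$-c.e.

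\section{Oracles that are low for finite families}

We now take up the lowness problem of~\cite[Section~5]{BS} for finite families. Say that $X$ is \emph{low for finite families} if every finite family of computable structures with an $X$-computable learner has a computable learner. By Theorem~\ref{thm:main}, this means that every limitwise monotonic function with an $X$-computable majorant has a computable majorant.

We need two known results. The first is the following characterization~\cite{CD1,CD2}, usually phrased by saying that $X$ has no $\Sigma_1$-dense set of strings.

\begin{theorem}[Chong, Downey]\label{thm:CD}
A set $X$ is computable from a $1$-generic set if and only if the following holds. For every c.e.\ set $Y$ of binary strings which contains no initial segment of $X$, there is a c.e.\ set $Z$ of binary strings such that every initial segment of $X$ has an extension in $Z$, and no member of $Z$ extends a member of $Y$.
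\end{theorem}

The second is due to Hirschfeldt and Miller (see~\cite[Section~7.2]{DH}): a Martin-L\"of random set which is not weakly $2$-random computes a noncomputable c.e.\ set. Recall that a set is \emph{weakly $2$-random} if it lies in no null $\Pi^0_2$ class.

\begin{theorem}\label{thm:low}
A set $X$ is low for finite families if and only if every hypersimple set is hypersimple relative to $\deg(X)$. Moreover:
\begin{enumerate}
\item[(a)] Sets of hyperimmune-free degree, and sets computable from a $1$-generic set, are low for finite families.
\item[(b)] A $\Delta^0_2$ set is low for finite families if and only if it is computable from a $1$-generic set.
\item[(c)] A Martin-L\"of random set is low for finite families if and only if it is weakly $2$-random.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from the equivalence of (a) and (d) in Theorem~\ref{thm:main}.

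\smallskip
(a) If $X$ has hyperimmune-free degree, every $X$-computable function has a computable majorant, so $X$ is low. For generics we use the usual forcing argument (compare~\cite{Kal2}). Let $G$ be $1$-generic, and let $\Phi^G$ be a majorant of a limitwise monotonic function $m$. The set of strings $\tau$ such that $\Phi^\tau(n){\downarrow}<m(n)$ for some $n$ is c.e.\ and contains no initial segment of $G$. So some $\sigma\prec G$ has no extension in it. Given $n$, search for $\tau\succeq\sigma$ with $\Phi^\tau(n){\downarrow}$ and output this value. This defines a computable majorant of $m$.

\smallskip
(b) Let $X=\lim_sX_s$ be a $\Delta^0_2$ set which is low for finite families. We verify the condition of Theorem~\ref{thm:CD}. Given $Y$, call a string \emph{safe} if it has no initial segment in $Y$. This is a co-c.e.\ property, and all initial segments of $X$ have it. Put
\[
m(n):=\min\{s\geq n: X_s\uh n\text{ is safe}\}.
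\]
We have $k<m(n)$ if and only if $X_s\uh n$ is unsafe whenever $n\leq s\leq k$. So $m$ is limitwise monotonic. The least $s\geq n$ with $X_s\uh n=X\uh n$ gives an $X$-computable majorant of $m$. By lowness, $m$ has a computable majorant $b$.

Let $\rho_n$ be the longest common initial segment of the strings $X_s\uh n$ with $n\leq s\leq b(n)$. One of these strings is safe, so $\rho_n$ is safe. For each $\ell$, we have $X\uh\ell\preceq\rho_n$ as soon as $n\geq\ell$ and the approximation to $X\uh\ell$ has settled by stage $n$. Hence $Z=\{\rho_n:n\in\omega\}$ is as required. The converse is part of (a).

\smallskip
(c) If $X$ is Martin-L\"of random but not weakly $2$-random, then it computes a noncomputable c.e.\ set. By Corollary~\ref{cor:cones}, it is not low.

For the converse we use a majority vote. Let $X$ be weakly $2$-random, and let $\Phi^X$ be a majorant of a limitwise monotonic function $m$. The class $P$ of all $Q\in2^\omega$ such that $\Phi^Q$ is total and majorizes $m$ is $\Pi^0_2$. It contains $X$, so it has positive measure. By the Lebesgue density theorem, $P$ has relative measure greater than $1/2$ above some string $\sigma$. Given $n$, search for $k$ such that $\{Q:\Phi^Q(n){\downarrow}\leq k\}$ has relative measure greater than $1/2$ above $\sigma$. This condition is c.e., and it holds for all large $k$. The class so found meets $P$, so $k\geq m(n)$. Thus $m$ has a computable majorant.
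\qed
\end{proof}

Slaman and Solovay~\cite{SS} proved that a noncomputable oracle is useless for learning computable functions exactly when it has $1$-generic degree below $\mathbf{0}'$. Part (b) gives a strictly larger class, even among the $\Delta^0_2$ sets. Indeed, some minimal degree below $\mathbf{0}'$ is bounded by a $1$-generic degree~\cite{CD2}, whereas no $1$-generic degree is minimal.

\section{Conclusion}

Theorem~\ref{thm:main} settles which sets of degrees are learning spectra of finite families of computable structures. We mention two problems that it leaves open.

The first is to describe the degrees of learning without reference to majorants. They include all c.e.\ degrees, they are not confined to any level of the Ershov hierarchy, and by Theorem~\ref{thm:low} they include no nonzero degree below a $1$-generic. We do not know whether a minimal degree can be a degree of learning.

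The second concerns infinite families, which we have not treated. There a learner must handle the tuples of Lemma~\ref{lem:sep} uniformly across infinitely many structures, and the enumeration of the family becomes relevant. It would be interesting to know which spectra arise in that setting, and which of the oracles of Theorem~\ref{thm:low} remain low.

\end{document}
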